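\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\nub}{\boldsymbol{\nu}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inn}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Minimax Learning Bounds for Randomized Greedy Approximation with Explicit Feature Maps from Multiple Kernels}
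\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shahrampour and Tarokh bounded the excess risk of greedily selecting $M$ explicit features from $P$ kernels, given $N$ samples. Their bound requires a strongly convex empirical risk, and it contains a spectral error that can decay arbitrarily slowly. We remove both by changing the greedy step: the next feature is drawn with probability proportional to its squared partial derivative, and the refit uses the corresponding importance weights. For a class of losses that includes the logistic and quadratic losses, the excess risk is then governed by the information gain of the kernels, whatever their feature maps. If the eigenvalues of each kernel decay as $i^{-\alpha}$, the bound is of order $\min\{M^{-1},P^{\alpha-1}M^{-\alpha}\}+M\log(e+P/M)/N$. For the quadratic loss, a matching lower bound shows that the method, suitably stopped, is minimax optimal jointly in $M$, $N$ and $P$, with no logarithmic gap. We also give problems on which the usual deterministic greedy rules have error of order at least $1/M$, while the approximation error of the randomized rule is $O(e^{-M})$.
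\end{abstract}

\section{Introduction}
Explicit feature maps replace a kernel method by a linear model. The cost of training and prediction then depends on the number $M$ of features that are kept, so one wants the smallest $M$ that preserves the accuracy of the full kernel. Greedy selection is attractive for this task because it only needs correlations between features and residuals. It never forms or inverts a kernel matrix.

Shahrampour and Tarokh \cite{ST} proposed such a method, Multi Feature Greedy Approximation (MFGA). Suppose that the loss is $\beta$-smooth and Lipschitz, the empirical risk is $\mu_0$-strongly convex in the coefficients, and the iterates stay in the interior of the constraint ball. Their main theorem bounds the excess risk, for any $\varepsilon\in(0,1)$, by a constant times
\begin{equation}\label{old}
\frac{\sqrt{\lceil\log P\rceil}+\sqrt{\log(1/\delta)}}{\sqrt N}
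+\exp\left(-\frac{\lfloor M^{1-\varepsilon}\rfloor}{\lceil\beta/\mu_0\rceil}\right)
+\Bigg(\sum_{p=1}^P\ \sum_{m\ge\lfloor\lfloor M^\varepsilon\rfloor/P\rfloor}{\theta^\star_{p,m}}^2\Bigg)^{1/2},
\end{equation}
where $\thetab^\star$ holds the coefficients of the best model. The last term is the spectral error. It is small only if the best model is concentrated on the first few features, so \eqref{old} gives no rate that is uniform over the function class.

Our objective is a greedy method whose guarantee depends on the kernels and not on how they are expanded into features. We call it Randomized MFGA (RMFGA). Like MFGA, it computes one gradient and performs one refit per iteration. It chooses the kernel greedily and then samples a feature of that kernel in proportion to the squared gradient.

Our main theorem has no spectral error, condition number or interiority hypothesis, and it does not depend on the number of candidate features. With no assumption on the eigenvalues, $O(\sqrt N)$ features give \emph{total} excess risk $O(\sqrt{\log(e+P/\sqrt N)/N})$, which is at most the order of the first term of \eqref{old} alone. Under polynomial eigenvalue decay, the method attains the fast minimax rate with the smallest possible order of features. Under the nearly exponential decay of smooth radial kernels, poly-logarithmically many features per kernel suffice for every model in the class.

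Section \ref{formulation} describes the method and Section \ref{theory} states its guarantees. Earlier work is discussed in Section \ref{RL}, once the results are available for comparison. Section \ref{lower} gives the lower bounds. All proofs are in the supplementary material.

\section{Problem Formulation}\label{formulation}
\paragraph{Preliminaries:} We write $[N]=\{1,\ldots,N\}$, and $\Delta_P$ is the probability simplex in $\R^P$. A function is $\beta$-smooth if its derivative is $\beta$-Lipschitz, and $\mu$-strongly convex if it remains convex after subtracting $\mu v^2/2$. Given the sample, we identify a function with its vector of values and set $\inn{u,v}_N=\frac1N\sum_{n=1}^Nu_nv_n$, with norm $\norm{\cdot}_N$. In an inner product space, $v\otimes v$ is the operator $u\mapsto\inn{v,u}v$.

\subsection{Learning with Explicit Features}
The learner receives $N$ independent samples $(\xb_n,y_n)$ from an unknown distribution. The true risk, which we assume finite on bounded functions, and the empirical risk are
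\[
R(f)=\E\,L(f(\xb),y),\qquad \widehat R(f)=\frac1N\sum_{n=1}^NL(f(\xb_n),y_n).
\]
For each $p\in[P]$ we have finitely or countably many candidate features $\phi_{p,m}$, which define the kernel $K_p(\xb,\xb')=\sum_m\phi_{p,m}(\xb)\phi_{p,m}(\xb')$. The features may be correlated or repeated, within and across kernels. Put $K_{\nub}=\sum_p\nu_pK_p$. As in \cite{ST}, we compete with
\[
\Fc=\Big\{\sum_{p=1}^P\sum_m\theta_{p,m}\sqrt{\nu_p}\,\phi_{p,m}\ :\ \norm{\thetab}_2\le C,\ \nub\in\Delta_P\Big\}.
\]
The comparison is over all kernel weights $\nub$, and no value of $\nub$ is supplied to the algorithm.

\subsection{Randomized Multi Feature Greedy Approximation}
Let $B^2$ bound $K_p(\xb,\xb)$, and let $G$ and $\beta$ be the Lipschitz and smoothness constants of the loss (Assumptions \ref{A1} and \ref{A2} below). Set
\[
b=BC,\qquad H=\beta+G/b.
\]
By Cauchy--Schwarz, $|f|\le b$ for all $f\in\Fc$. We keep predictions near this range with a smooth clipping function $T$, the odd function given by
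\[
T(v)=v\ \text{ on }[0,b],\qquad T(v)=v-\frac{(v-b)^2}{2b}\ \text{ on }[b,2b],\qquad T(v)=\frac{3b}2\ \text{ on }[2b,\infty).
\]
For training we continue the loss quadratically outside $[-b,b]$. With $\bar v$ the point of $[-b,b]$ closest to $v$, and a prime denoting the derivative in the first argument, let
\[
\widetilde L(v,y)=L(\bar v,y)+L'(\bar v,y)(v-\bar v)+\frac H2(v-\bar v)^2 .
\]
The corresponding empirical risk $\widetilde R$ equals $\widehat R$ on $\Fc$.

\begin{algorithm}[h]
\caption{Randomized Multi Feature Greedy Approximation (RMFGA)}\label{ALGO}
{\bf Initialize:} $f_0=0$, number of iterations $M$, parameter $\lambda>0$.
\begin{algorithmic}[1]
\FOR{$t\in[M]$}
\STATE Let $r_t=\big(\widetilde L'(f_{t-1}(\xb_n),y_n)\big)_{n\in[N]}$ and $g_{p,m}=\inn{r_t,\phi_{p,m}}_N$.
\STATE Let $p_t$ be the first maximizer of $\sum_mg_{p,m}^2$, and let $\gamma_t^2$ be the maximum, $\gamma_t\ge0$.
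\STATE Draw $m_t$ from $q_t(m)=g_{p_t,m}^2/\gamma_t^2$. (If $\gamma_t=0$, let $q_t$ be the point mass at $m=1$.)
\STATE Let $v_t=\phi_{p_t,m_t}/\sqrt{Mq_t(m_t)}$.
\STATE Let $\ab^{(t)}$ minimize $\widetilde R\big(\sum_{s\le t}a_sv_s\big)+\frac{H\lambda}2\norm{\ab}_2^2$ over $\R^t$, and let $f_t=\sum_{s\le t}a^{(t)}_sv_s$.
\ENDFOR
\end{algorithmic}
{\bf Output:} $\widehat f=T\circ f_M$.
\end{algorithm}

A feature may be drawn more than once, so the output uses at most $M$ features. With $M_0$ candidates, an iteration costs $O(NM_0)$ operations and a convex fit in $t$ variables, as it does in MFGA.

The sampling rule has two properties on which the analysis rests. First, $\inn{r_t,v_t}_N^2=\gamma_t^2/M$ for \emph{every} outcome of the draw, so progress is measured by the Euclidean norm of a whole block of the gradient. Second, the conditional mean of $v_t\otimes v_t$ is at most $1/M$ times the operator of $K_{p_t}$, so the selected features inherit the spectral decay of the kernels.

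\section{Theoretical Guarantees}\label{theory}
We measure the size of $\Fc$ by a multiple-kernel version of the information gain \cite{SKKS}.

\begin{definition}(information gain)
Let $\Kb_{\nub}$ be the $N\times N$ Gram matrix of $K_{\nub}$. For $\lambda>0$, define
\[
\widehat\Gamma(\lambda)=\max_{\nub\in\Delta_P}\log\det\Big(I+\frac{\Kb_{\nub}}{N\lambda}\Big),\qquad
\Gamma(\lambda)=\log\E\,e^{\widehat\Gamma(\lambda)}.
\]
\end{definition}

\begin{assumption}\label{A1}
$K_p(\xb,\xb)\le B^2$ for every $p$ and $\xb$.
\end{assumption}

Let $\sigma_{p,1}\ge\sigma_{p,2}\ge\cdots$ be the eigenvalues of the integral operator of $K_p$ under the input distribution, and let $\sigma_i(\nub)$ be those of $K_{\nub}$.

\begin{lemma}\label{gain}
Under Assumption \ref{A1}, $\Gamma(\lambda)\le B^2/\lambda$, and
\[
\Gamma(\lambda)\le2P+2\max_{\nub\in\Delta_P}\sum_i\log\Big(1+\frac{\sigma_i(\nub)}\lambda\Big)
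\le2P+2\max_{\nub\in\Delta_P}\sum_{p,i}\log\Big(1+\frac{\nu_p\sigma_{p,i}}\lambda\Big).
\]
\end{lemma}

The remaining assumptions concern the scalar loss only.

\begin{assumption}\label{A2}
For every $y$, $L(\cdot,y)$ is convex, $G$-Lipschitz and $\beta$-smooth on $[-2b,2b]$.
\end{assumption}
\begin{assumption}\label{A3}
There is $\mu>0$ such that, for every $y$, $L(\cdot,y)$ is $\mu$-strongly convex on $[-b,b]$.
\end{assumption}

Both losses used in \cite{ST} qualify. The logistic loss has $G=1$, $\beta=1/4$ and $\mu=e^b/(1+e^b)^2$. The quadratic loss with $|y|\le1$ has $G=2+4b$ and $\beta=\mu=2$. Unlike $\mu_0$ in \eqref{old}, the constant $\mu$ does not depend on the number of features or on their correlations. Our main result is the following.

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $M\ge1$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the data and the draws, the output of Algorithm \ref{ALGO} satisfies
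\[
R(\widehat f)-\inf_{f\in\Fc}R(f)\le\Ec_{\rm est}+\Ec_{\rm app},
\]
where, with $\Lambda=\log(5/\delta)$,
\begin{align*}
\Ec_{\rm est}&=\frac{36G^2}{\mu N}\Big[11M+M\log\Big(1+\frac PM\Big)+3\Gamma(\lambda)+5\Lambda\Big],\\
\Ec_{\rm app}&=4HC^2\lambda\,\exp\Big(\frac{2\Gamma(\lambda)+3\Lambda}M\Big).
\end{align*}
\end{theorem}

Thus about $\Gamma(\lambda)+\Lambda$ features give approximation error $O(\lambda)$. The Bayes predictor need not belong to $\Fc$, and the kernels need not be incoherent. To obtain rates, consider the condition
\begin{equation}\label{decay}
\sigma_{p,i}\le B^2i^{-\alpha}\quad\text{for all }p,i,
\end{equation}
where $\alpha\ge1$. For $\alpha=1$ it follows from Assumption \ref{A1}, since $\sum_i\sigma_{p,i}\le B^2$. Define
\[
\rho(M)=\min\{M^{-1},\,P^{\alpha-1}M^{-\alpha}\}.
\]

\begin{corollary}\label{rates}
Let Assumptions \ref{A1}--\ref{A3} hold. The constants below depend only on $B,C,G,\beta,\mu$ and the decay parameters.

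(i) Under \eqref{decay}, take $\lambda=B^2\rho(M)$. With probability at least $1-e^{-M}$, and also in expectation,
\[
R(\widehat f)-\inf_{f\in\Fc}R(f)\le O\Big(\rho(M)+\frac{M\log(e+P/M)}N\Big).
\]

(ii) Suppose that $\sigma_{p,i}\le c_1\exp(-c_2i^{1/d})$ and $N\ge3$. Take $\lambda=N^{-2}$ and $M=\lceil cP\log^dN\rceil$ with a large enough constant $c$. With probability at least $1-e^{-M}$, the excess risk is at most $O(P\log^{d+1}N/N)$.
\end{corollary}

The decay in (ii) is that of smooth radial kernels on bounded domains in $\R^d$ \cite{Belkin}. To balance the terms in (i), assume $N\ge\log(e+P)$ and let $M^\circ$ be the largest integer $k\ge1$ with $k\log(e+P/k)\le N\rho(k)$. The left side increases with $k$ and the right side decreases. Hence, with a budget of $M$ features, running the algorithm for $\min\{M,M^\circ\}$ iterations gives expected excess risk
\begin{equation}\label{tradeoff}
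O\big(\rho(\min\{M,M^\circ\})\big).
\end{equation}
Theorem \ref{minimax} shows that \eqref{tradeoff} is optimal. Up to constants, the values at $M^\circ$ are as follows.
\[
\renewcommand{\arraystretch}{1.8}
\begin{array}{c|c|c}
&\text{features }M^\circ&\text{excess risk }\rho(M^\circ)\\\hline
P\le\sqrt N&(NP^{\alpha-1})^{1/(\alpha+1)}&P^{(\alpha-1)/(\alpha+1)}N^{-\alpha/(\alpha+1)}\\
P>\sqrt N&\sqrt{N/\log(e+P/\sqrt N)}&\sqrt{\log(e+P/\sqrt N)/N}
\end{array}
\]

\begin{remark}
The exponential term in \eqref{old} does not yield a faster decay than ours. The curvatures of $\widehat R$ along the $M_0>M$ coordinates sum to at most $\beta B^2$, so $\mu_0\le\beta B^2/M_0$. Without regularization, that term is therefore at least $\exp(-B^2M^{-\varepsilon})$. A Tikhonov penalty makes it small only if the penalty has weight at least of order $M^{-(1-\varepsilon)}$, which then enters the bound as a bias.
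\end{remark}

\begin{remark}
If the candidates are only part of a larger feature map, Theorem \ref{main} applies to the truncated kernels, whose information gain is no larger. Competing with a model $\thetab^\star$ that uses other features costs at most an additional $GB\norm{\thetab^\star_{\rm out}}_2$, where $\thetab^\star_{\rm out}$ is the part outside the candidate set. This cost does not depend on $M$, and it can be made arbitrarily small by adding candidates, while the bound computed from the full kernels remains valid.
\end{remark}

\begin{remark}
Theorem \ref{main} concerns a modified algorithm, and Section \ref{lower} shows that it is false for MFGA. Assumption \ref{A3} is not a formal consequence of the hypotheses of \cite{ST}, since it excludes losses that are linear on part of $[-b,b]$. For such losses we prove only the training-error bound, Theorem \ref{train} in the supplementary material.
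\end{remark}

\section{Related Literature}\label{RL}
{\bf Greedy approximation:} The bound \eqref{old} is based on the analysis of fully corrective selection in \cite{SSZ}. Later work improved the dependence of the sparsity on the accuracy and the restricted condition number \cite{Zhang,AS}, and gave evidence that an essentially linear dependence on the latter is unavoidable \cite{LMW}. Those results compete with sparse vectors, whereas we compete with all of $\Fc$. Without a condition number, the classical rate for the squared error is $1/M$ \cite{DT}, and it leads to learning rates of order $\sqrt{\log N/N}$ for dictionaries of polynomial size \cite{BCDD}.

The closest antecedents of our optimization argument are due to Siegel and Xu \cite{SX} and Li and Siegel \cite{LS}. They obtain faster rates for the orthogonal greedy algorithm from the entropy of the convex hull of the dictionary. We borrow their idea of measuring each step after orthogonalization and bounding the product of the resulting lengths by a volume. Their rates depend on the dictionary and its normalization. Proposition \ref{separation} shows that the usual deterministic rules do not attain the rate given by the kernel's spectrum.

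{\bf Random features:} For the quadratic loss and one kernel, Rudi and Rosasco \cite{RR} obtain excess risk $O(1/\sqrt N)$ with $O(\sqrt N\log N)$ random features. With leverage-score sampling \cite{Bach}, they obtain the rate $N^{-\alpha/(\alpha+1)}$ with $O(N^{1/(\alpha+1)}\log N)$ features. See \cite{LTOS} for empirical leverage scores, \cite{Wang} for recent extensions, and \cite{DTS} for specially designed explicit features. For $P=1$ and countable feature maps, Corollary \ref{rates} attains both rates of \cite{RR} without the logarithmic factor in the number of features and without computing leverage scores.

{\bf Kernel approximation:} For one fixed Gram matrix, spectral sparsification already gives a reweighted subset of features whose size is of the order of the effective dimension \cite{CNW}. That dimension is at most $\widehat\Gamma(\lambda)$ and can be smaller by a logarithmic factor. The existence of small subsets is therefore not new. Our contribution is that gradient information alone finds one, for many kernels at once, and that this label-dependent choice generalizes at the optimal rate. Determinants also drive the analysis of adaptive sampling \cite{DV} and of randomly pivoted Cholesky \cite{Epperly,DG}, which sample by residual column norms and approximate a matrix. Sampling by powers of residuals has been used in the Kaczmarz method \cite{Stein}.

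{\bf Multiple kernel learning:} The rate $\sqrt{\log P/N}$ is from \cite{CMR}. Suzuki \cite{Suzuki} obtained the rate $P^{(\alpha-1)/(\alpha+1)}N^{-\alpha/(\alpha+1)}$, up to lower-order terms, and its minimax optimality, for well-specified regression with incoherent kernels. The rate in the second row of our table is that of convex aggregation \cite{Tsybakov}. These works do not restrict the number of explicit features. To our knowledge, the trade-off \eqref{tradeoff} in all three parameters is new.

{\bf Fast rates:} Our estimation argument uses symmetrization with a negative quadratic term \cite{LRS,KRV}, PAC-Bayesian priors that depend on a double sample \cite{Catoni}, and randomized rounding in the spirit of Maurey's method. The additional step is to encode the selected features at a cost that is paid by the ridge penalty. This avoids the factors $\log M_0$ and $\log N$ that a union bound over supports and a covering argument would introduce.

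\section{Analytical Evaluations}\label{lower}
We compare RMFGA with two benchmarks by means of explicit examples. The loss is quadratic throughout this section.

{\bf Comparison with arbitrary learners:} No method makes better use of a feature budget in the worst case, regardless of its computational cost.

\begin{theorem}\label{minimax}
Let $B=C=1$, $\alpha\ge1$, $M,P\ge1$ and $N\ge\log(e+P)$. There are features and an input distribution satisfying Assumption \ref{A1} and \eqref{decay} with the following property. For every learner whose output is a measurable function of at most $M$ features, chosen from the data, there is a law of $y\in\{-1,1\}$ given $\xb$ under which the expected excess risk over $\Fc$ is at least $c_\alpha\,\rho(\min\{M,M^\circ\})$. Here $c_\alpha>0$ depends only on $\alpha$.
\end{theorem}

{\bf Comparison with deterministic greedy rules:} Let $r$ be the current residual. We consider three rules:
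\begin{enumerate}
\item MFGA, with or without its norm constraint, which maximizes $|\inn{r,\phi}_N|$.
\item Normalized orthogonal matching pursuit, which maximizes $|\inn{r,\phi}_N|/\norm{\phi}_N$.
\item Forward regression, which divides $|\inn{r,\phi}_N|$ by the distance from $\phi$ to the span of the selected features.
\end{enumerate}
The last two refit by unconstrained least squares.

\begin{proposition}\label{separation}
For every $M\ge1$ there is a problem with $P=1$, $B=1$ and $C=\sqrt2$ on which each of the three rules has excess risk at least $1/(8M)$ after $M$ iterations, with probability tending to one as $N\to\infty$. On the same problem, RMFGA with $\lambda=e^{-M}$ has excess risk $O(e^{-M}+M/N)$, with an absolute constant, with probability at least $1-e^{-M}$.
\end{proposition}

One must also leave the hypothesis class of \cite{ST}, which consists of $M$-term models with $\norm{\thetab}_2\le C$. Take $C=1$ and $y\equiv1$, and split the kernel $K\equiv1$ into $J$ constant features $J^{-1/2}$. Then $1\in\Fc$, but every such $M$-term model is bounded by $\sqrt{M/J}$. The importance weights in Algorithm \ref{ALGO} remove this obstruction.

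\newpage
\section*{Supplementary Material}

\paragraph{Proof of Lemma \ref{gain}:}
The first bound follows from $\log\det(I+X)\le\Tr X$ for $X\succeq0$. For fixed $\nub$, expand the determinant in principal minors and use $\binom NkN^{-k}\le1/k!$. Fredholm's formula gives
\[
\E\det\Big(I+\frac{2\Kb_{\nub}}{N\lambda}\Big)
\le\sum_{k\ge0}\frac{(2/\lambda)^k}{k!}\,\E\det[K_{\nub}(\xb_i,\xb_j)]_{i,j\le k}
=\prod_i\Big(1+\frac{2\sigma_i(\nub)}\lambda\Big)
\le\prod_i\Big(1+\frac{\sigma_i(\nub)}\lambda\Big)^2 .
\]
For any $\nub$ there are positive integers $n_p\ge P\nu_p$ with sum $2P$. Then $\Kb_{\nub}\preceq2\Kb_{\nub'}$ for $\nu'_p=n_p/(2P)$. There are $\binom{2P-1}{P-1}\le e^{2P}$ such vectors $\nub'$, and bounding the maximum over them by the sum proves the second bound. The third follows from $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for positive trace-class operators. \qed

\medskip
The proof of Theorem \ref{main} uses three auxiliary results. The first is a regularized form of the Kiefer--Wolfowitz optimality condition \cite{KW}.

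\begin{lemma}\label{design}
Let $S_1,\ldots,S_P$ be positive semi-definite operators on a finite-dimensional inner product space. Let $S$ maximize $\log\det(I+S/\lambda)$ over their convex hull, and put $A=\lambda I+S$. Then $\Tr(A^{-1}S_p)\le\log\det(A/\lambda)$ for every $p$.
\end{lemma}
\begin{proof}
The derivative at $S$ in the direction $S_p-S$ is nonpositive, so $\Tr(A^{-1}S_p)\le\Tr(A^{-1}S)$. Each eigenvalue $s$ of $S$ satisfies $s/(s+\lambda)\le\log(1+s/\lambda)$.
\end{proof}

The second bounds the training error. The two extra terms on its left side will pay for generalization.

\begin{theorem}\label{train}
Let Assumptions \ref{A1}--\ref{A3} hold, where $\mu=0$ is now allowed. Fix the sample. With probability at least $1-\delta$ over the draws, every $f\in\Fc$ satisfies
\begin{equation}\label{eq-train}
\widetilde R(f_M)-\widehat R(f)+\frac{H\lambda}2\|\ab^{(M)}\|_2^2+\frac\mu6\norm{f_M-f}_N^2
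\le4HC^2\lambda\exp\Big(\frac{2\widehat\Gamma(\lambda)+\log(1/\delta)}M\Big).
\end{equation}
\end{theorem}
\begin{proof}
Since $\mu\le\beta\le H$, the function $\widetilde L(\cdot,y)$ is $H$-smooth and $\mu$-strongly convex on $\R$. We work in $\R^N$ with $\inn{\cdot,\cdot}_N$. Let $F_t$ be the minimum value in line 6 of the algorithm, let $F_0=\widetilde R(0)$, and put
\[
V_t=\sum_{s\le t}v_s\otimes v_s,\qquad u_t=\inn{v_t,(\lambda I+V_{t-1})^{-1}v_t}_N .
\]
The matrix determinant lemma gives $\prod_{t\le M}(1+u_t)=\det(I+V_M/\lambda)$.

\emph{Progress in one step.} Ridge regression of $v_t$ on its predecessors gives $\mathbf c\in\R^{t-1}$ with
\[
\Big\|v_t-\sum_{s<t}c_sv_s\Big\|_N^2+\lambda\norm{\mathbf c}_2^2=\lambda u_t .
\]
Move from $(\ab^{(t-1)},0)$ in the direction $(-\mathbf c,1)$. The first $t-1$ partial derivatives of the objective vanish at this point, so the directional derivative is $\inn{r_t,v_t}_N$, whose square is $\gamma_t^2/M$. Along this line the objective is $H\lambda(1+u_t)$-smooth. Hence
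\begin{equation}\label{progress}
F_{t-1}-F_t\ge\frac{\gamma_t^2}{2H\lambda M(1+u_t)} .
\end{equation}

\emph{The gradient bounds the gap.} Let $f\in\Fc$. Cauchy--Schwarz gives $|\inn{r_t,f}_N|\le C\gamma_t$, and stationarity gives $\inn{r_t,f_{t-1}}_N=-H\lambda\|\ab^{(t-1)}\|_2^2$. Insert these in
\[
\widehat R(f)=\widetilde R(f)\ge\widetilde R(f_{t-1})+\inn{r_t,f-f_{t-1}}_N+\frac\mu2\norm{f-f_{t-1}}_N^2
\]
to obtain
\begin{equation}\label{gap}
F_{t-1}-\widehat R(f)+\frac\mu2\norm{f-f_{t-1}}_N^2\le C\gamma_t .
\end{equation}
The vector $\ab^{(t-1)}$, padded with zeros, is feasible at step $M$. Optimality of $\ab^{(M)}$ and strong convexity therefore give $F_{t-1}-F_M\ge\frac\mu2\norm{f_{t-1}-f_M}_N^2$. Since $(x+y)^2/6\le x^2/2+y^2/4$,
\begin{equation}\label{triangle}
\frac\mu6\norm{f-f_M}_N^2\le\frac\mu2\norm{f-f_{t-1}}_N^2+\frac12(F_{t-1}-F_M).
\end{equation}
Let $h$ be the left side of \eqref{eq-train}. We may assume $h>0$. Put $h_t=h+\frac12(F_t-F_M)$. By \eqref{gap} and \eqref{triangle}, $0<h_t\le h_{t-1}\le C\gamma_t$. Thus \eqref{progress} yields
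\[
\frac1{h_t}-\frac1{h_{t-1}}=\frac{F_{t-1}-F_t}{2h_th_{t-1}}\ge\frac1{4HC^2\lambda M(1+u_t)} .
\]
Sum over $t$, use $h_M=h$, and apply the arithmetic--geometric mean inequality:
\begin{equation}\label{volume}
h\le4HC^2\lambda\,\det(I+V_M/\lambda)^{1/M}.
\end{equation}

\emph{The determinant.} Apply Lemma \ref{design} to $S_p=\sum_m\phi_{p,m}\otimes\phi_{p,m}$, which is the Gram matrix of $K_p$ divided by $N$. Then $\log\det(A/\lambda)=\widehat\Gamma$. Put $\xi_t=\inn{v_t,A^{-1}v_t}_N$. By $A\succeq\lambda I$, Sylvester's identity and Hadamard's inequality,
\[
\det(I+V_M/\lambda)\le\det\big((A+V_M)/\lambda\big)
=e^{\widehat\Gamma}\det\Big(I_M+\big[\inn{v_s,A^{-1}v_t}_N\big]_{s,t}\Big)
\le e^{\widehat\Gamma}\prod_{t\le M}(1+\xi_t).
\]
Given the earlier draws, the mean of $\xi_t$ is at most $\Tr(A^{-1}S_{p_t})/M\le\widehat\Gamma/M$. So the last product has mean at most $e^{\widehat\Gamma}$. Markov's inequality and \eqref{volume} finish the proof.
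\end{proof}

The third is a Gaussian change of measure.

\begin{lemma}\label{gauss}
On a finite-dimensional inner product space, let $S\succeq0$ and $A=\lambda I+S$. Let $\psi$ be a bounded differentiable function such that $\psi(u+w)\ge\psi(u)+\inn{\nabla\psi(u),w}-\frac\kappa2\norm w^2$ for all $u,w$, where $\kappa>0$. Let $Z$ be a centered Gaussian vector with covariance $S/(\kappa\lambda)$. Then, for all $u,w$,
\[
\log\E\,e^{\psi(u-w+Z)}\ge\psi(u)-\lambda\inn{\nabla\psi(u),A^{-1}w}-\frac12\log\det(A/\lambda)-\frac{\kappa\lambda}2\inn{w,A^{-1}w}.
\]
\end{lemma}
\begin{proof}
Let $Z'$ be Gaussian with mean $SA^{-1}w$ and covariance $SA^{-1}/\kappa$. By Jensen's inequality, the left side is at least $\E\psi(u-w+Z')-\mathrm{KL}(Z'\|Z)$. Since $\E Z'-w=-\lambda A^{-1}w$, this is at least
\[
\psi(u)-\lambda\inn{\nabla\psi(u),A^{-1}w}-\frac\kappa2\E\norm{Z'-w}^2-\mathrm{KL}(Z'\|Z).
\]
Consider a unit eigenvector of $S$ with eigenvalue $s$, along which $w$ has coordinate $x$. Its contributions to the last two terms are
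\[
\frac12\Big[\frac{\kappa\lambda^2x^2}{(s+\lambda)^2}+\frac s{s+\lambda}\Big]
\qquad\text{and}\qquad
\frac12\Big[\frac{\kappa\lambda sx^2}{(s+\lambda)^2}-\frac s{s+\lambda}+\log\Big(1+\frac s\lambda\Big)\Big],
\]
including when $s=0$. They add up to $\frac12\log(1+s/\lambda)+\frac{\kappa\lambda x^2}{2(s+\lambda)}$. Sum over an eigenbasis.
\end{proof}

\paragraph{Proof of Theorem \ref{main}:}
It suffices to bound $R(\widehat f)-R(f)$ with probability $1-\delta$ for each fixed $f\in\Fc$, because the resulting events decrease as $R(f)$ decreases to the infimum. Fix $f$ and set
\[
\eta=\frac\mu{36G^2},\qquad\kappa=2N\eta H .
\]
For a data point $(\xb,y)$ and a real number $v$, define
\[
D(v)=L(T(v),y)-L(f(\xb),y),\qquad Q(v)=(T(v)-f(\xb))^2 .
\]

\emph{Step 1: scalar estimates.} On $[-b,b]$ the derivative $L'$ increases by at least $2b\mu$ and by at most $2G$. Hence $\mu b\le G$ and $H\ge2\mu$. We have $|D|\le G\sqrt Q$ and $\sqrt Q\le5b/2$, so
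\begin{equation}\label{square}
(D+sQ)^2\le(1+5/18)^2G^2Q\le2G^2Q\qquad\text{for }0\le s\le\mu/9 .
\end{equation}
Since $0\le T'\le1$ and $T'$ is $(1/b)$-Lipschitz, $D$ is $H$-smooth and $Q$ is $7$-smooth. Thus $D+sQ$ is $2H$-smooth for $0\le s\le\mu/6$. The function $L(T(\cdot),y)$ is $H$-smooth and equals $L(\cdot,y)$ on $[-b,b]$, so it is at most $\widetilde L(\cdot,y)$. Also $T$ is $1$-Lipschitz and $T\circ f=f$. Therefore
\begin{equation}\label{clip}
\widehat R(\widehat f)\le\widetilde R(f_M),\qquad\|\widehat f-f\|_N\le\norm{f_M-f}_N .
\end{equation}

\emph{Step 2: symmetrization.} Draw a pool of $2N$ independent data points, arranged in $N$ pairs. In each pair, an independent fair coin assigns one point to the training sample and the other to a ghost sample. The two samples are independent and have the required law. For $u\in\R^{2N}$ indexed by the pool, let
\[
\psi(u)=\eta\sum_{i\in\rm ghost}\Big(D_i+\frac\mu{18}Q_i\Big)(u_i)-\eta\sum_{i\in\rm train}\Big(D_i+\frac\mu6Q_i\Big)(u_i).
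\]
With $X_i=(D_i+\frac\mu9Q_i)(u_i)$, this reads
\[
\psi(u)=\eta\Big(\sum_{\rm ghost}X_i-\sum_{\rm train}X_i\Big)-2\eta^2G^2\sum_{\rm pool}Q_i(u_i).
\]
For a pair $\{i,j\}$ we have $\cosh(\eta(X_i-X_j))\le\exp(\eta^2(X_i^2+X_j^2))$. So \eqref{square} gives
\begin{equation}\label{coins}
\E_{\rm coins}\,e^{\psi(u)}\le1\qquad\text{for every fixed }u .
\end{equation}

Condition on the pool, and give $\R^{2N}$ the inner product $\inn{u,v}_+=\frac1N\sum_{\rm pool}u_iv_i$. By Step 1, $\psi$ satisfies the hypothesis of Lemma \ref{gauss} with the above $\kappa$. Apply Lemma \ref{design} to $S_p=\sum_m\phi_{p,m}\otimes\phi_{p,m}$ in this space, obtaining $S$ and $A$. Let $Z$ be an independent Gaussian vector as in Lemma \ref{gauss}, and define
\[
\Gamma_+=\log\det(A/\lambda),\qquad
\ell_{p,m}=\inn{\phi_{p,m},A^{-1}\phi_{p,m}}_+,\qquad
\bar\phi_{p,m}=\frac{\phi_{p,m}}{\sqrt{\kappa\lambda\ell_{p,m}}} .
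\]
If $\ell_{p,m}=0$, the feature vanishes on the pool and we set $\bar\phi_{p,m}=0$. These objects do not depend on the coins, and $\sum_m\ell_{p,m}\le\Gamma_+$ for each $p$.

\emph{Step 3: a code for the selected features.} A codeword $c$ consists of nonnegative integers $n_1,\ldots,n_P$ with sum $M$, and an entry in each of the $M$ slots $(p,i)$, $i\in[n_p]$. An entry is either blank or a pair $(m,k)$, where $m$ indexes a feature of $K_p$ and $k$ is a nonzero integer. With the sum and product taken over nonblank slots, define
\[
f_c=\sum k\,\bar\phi_{p,m},\qquad\pi(c)=\prod\frac{\ell_{p,m}}{4Mk^2}.
\]
Since $\sum_{k\ne0}1/(4k^2)\le1$,
\begin{equation}\label{mass}
\sum_c\pi(c)\le\binom{M+P-1}M\Big(1+\frac{\Gamma_+}M\Big)^M\le\exp\Big(M+M\log\Big(1+\frac PM\Big)+\Gamma_+\Big).
\end{equation}
Say that iteration $t$ visits the slot $(p_t,i)$ if it is the $i$-th iteration to choose the kernel $p_t$. This slot is determined before $m_t$ is drawn. If $c$ has a nonblank entry $(m,k)$ in this slot, put $U_{c,t}=\one\{m_t=m\}/q_t(m_t)$. Otherwise put $U_{c,t}=1$. Given the pool, the coins and the earlier draws, $U_{c,t}$ has mean at most one. Hence $U_c=\prod_tU_{c,t}$ has mean at most one given the pool and the coins. Define
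\[
W=\sum_c\pi(c)\,U_c\,\E_Z\,e^{\psi(f_c+Z)} .
\]
Average first over the draws, and then over the coins using \eqref{coins}. This gives $\E[W\mid\text{pool}]\le\sum_c\pi(c)$. By \eqref{mass} and Markov's inequality, with probability at least $1-\delta/5$,
\begin{equation}\label{upperW}
\log W\le M+M\log(1+P/M)+\Gamma_++\Lambda .
\end{equation}

\emph{Step 4: encoding the output.} Fix the pool, the coins and the draws. Put
\[
\xi_t=\frac{\ell_{p_t,m_t}}{Mq_t(m_t)},\qquad\bar a_t=\sqrt{\kappa\lambda}\,a_t^{(M)},\qquad\omega_t=\bar a_t\sqrt{\xi_t},
\]
so that $f_M=\sum_t\omega_t\bar\phi_{p_t,m_t}$ on the pool. Round the $\omega_t$ independently to integers $k_t\in\{\lfloor\omega_t\rfloor,\lceil\omega_t\rceil\}$ with $\E_kk_t=\omega_t$. Let $c$ be the codeword whose slots are the visited ones, with the entry $(m_t,k_t)$ in the slot of iteration $t$, or a blank if $k_t=0$. Keeping only this term of $W$, we get
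\begin{equation}\label{oneterm}
\log W\ge\log\E_Z\,e^{\psi(f_c+Z)}-\sum_{t:\,k_t\ne0}\log\frac{4k_t^2}{\xi_t} .
\end{equation}
We average \eqref{oneterm} over the rounding, on which $W$ does not depend.

The error $w=f_M-f_c=\sum_t(\omega_t-k_t)\bar\phi_{p_t,m_t}$ has mean zero. Its coefficients are independent with variance at most $1/4$, so $\kappa\lambda\,\E_k\inn{w,A^{-1}w}_+\le M/4$. Apply Lemma \ref{gauss} with $u=f_M$. The term linear in $w$ averages to zero, and
\[
\E_k\log\E_Z\,e^{\psi(f_c+Z)}\ge\psi(f_M)-\frac{\Gamma_+}2-\frac M8 .
\]
Next, the mean contribution of iteration $t$ to the sum in \eqref{oneterm} is at most $3|\bar a_t|$. To see this, use $\log x\le x/e$ and distinguish three cases.
\begin{itemize}
\item If $\omega_t=0$, there is no contribution.
\item If $0<|\omega_t|<1$, then $|k_t|=1$ with probability $|\omega_t|$ and $k_t=0$ otherwise. The mean contribution is $2|\omega_t|\log(2|\bar a_t|/|\omega_t|)\le4|\bar a_t|/e$.
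\item If $|\omega_t|\ge1$, then $1\le|k_t|\le2|\omega_t|$. The contribution is at most $2\log(4|\bar a_t|)\le8|\bar a_t|/e$.
\end{itemize}
Finally, $3|\bar a_t|\le9+\bar a_t^2/4$ and $\sum_t\bar a_t^2/4=N\eta\frac{H\lambda}2\|\ab^{(M)}\|_2^2$. Altogether,
\begin{equation}\label{lowerW}
\psi(f_M)\le\log W+\frac{\Gamma_+}2+10M+N\eta\,\frac{H\lambda}2\|\ab^{(M)}\|_2^2 .
\end{equation}

\emph{Step 5: from the ghost sample to the true risk.} Now condition on the training sample and the draws, instead of the pool. For a fresh data point let $Y=(D+\frac\mu{18}Q)(f_M(\xb))$. By Step 1, $|\eta Y|\le1$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, \eqref{square}, and $2\eta G^2=\mu/18$, we find
\[
\E\,e^{-\eta Y}\le1-\eta\,\E D-\frac{\eta\mu}{18}\E Q+2\eta^2G^2\,\E Q\le\exp\big(-\eta(R(\widehat f)-R(f))\big).
\]
The ghost points are independent fresh points. So, with probability at least $1-\delta/5$,
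\begin{equation}\label{ghost}
N\eta\big(R(\widehat f)-R(f)\big)\le\eta\sum_{\rm ghost}Y_i+\Lambda
=\psi(f_M)+N\eta\Big(\widehat R(\widehat f)-\widehat R(f)+\frac\mu6\|\widehat f-f\|_N^2\Big)+\Lambda .
\end{equation}
Substitute \eqref{clip}, \eqref{lowerW} and \eqref{upperW} into \eqref{ghost}. The terms on the right that carry the factor $N\eta$ form the left side of \eqref{eq-train}. Theorem \ref{train}, applied with $\delta/5$, then gives
\[
R(\widehat f)-R(f)\le4HC^2\lambda\exp\Big(\frac{2\widehat\Gamma+\Lambda}M\Big)
+\frac{11M+M\log(1+P/M)+\frac32\Gamma_++2\Lambda}{N\eta}.
\]
Let $\widehat\Gamma'$ be the information gain of the ghost sample. Fischer's determinant inequality gives $\Gamma_+\le\widehat\Gamma+\widehat\Gamma'$. By Markov's inequality, each of $\widehat\Gamma$ and $\widehat\Gamma'$ is at most $\Gamma(\lambda)+\Lambda$ with probability at least $1-\delta/5$. A union bound over the five events completes the proof. \qed

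\paragraph{Proof of Corollary \ref{rates}:}
Take $\delta=e^{-M}$, so that $\Lambda\le3M$.

(i) If $\alpha=1$ or $M\le P$, then $\lambda=B^2/M$ and $\Gamma(\lambda)\le M$ by Lemma \ref{gain}. Otherwise let $I_\alpha=\int_0^\infty\log(1+x^{-\alpha})\,dx<\infty$. Lemma \ref{gain}, comparison with the integral and concavity give
\[
\Gamma(\lambda)\le2P+2I_\alpha\max_{\nub}\sum_p\Big(\frac{\nu_p}{\rho(M)}\Big)^{1/\alpha}
\le2P+2I_\alpha P^{1-1/\alpha}\rho(M)^{-1/\alpha}\le(2+2I_\alpha)M .
\]
Theorem \ref{main} now gives the high-probability bound. The excess risk never exceeds $5Gb/2$, and $e^{-M}=O(M^{-\alpha})=O(\rho(M))$, so the bound also holds in expectation.

(ii) Let $i_0=(4\log N/c_2)^d$. In $\sum_i\log(1+N^2\sigma_{p,i})$, each term with $i\le i_0$ is $O(\log N)$. Each later term is at most $c_1\exp(-c_2i^{1/d}/2)$, and these are summable. Hence $\Gamma(N^{-2})=O(P\log^{d+1}N)$. For large $c$ we have $M\ge P$ and $2\Gamma(N^{-2})/M\le\log N$. Then $\Ec_{\rm app}=O(1/N)$ and $\Ec_{\rm est}=O(P\log^{d+1}N/N)$. \qed

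\paragraph{Proof of Theorem \ref{minimax}:}
For an integer $k\ge1$ chosen below, let $J=\lceil k/P\rceil$ and $n=\lfloor PJ/k\rfloor\ge1$. The input is $\xb=(j_p,s_p)_{p\in[P]}$, with all coordinates independent. Each $s_p$ is a uniform sign. Each $j_p$ takes every value in $[J]$ with probability $J^{-\alpha}$, and is $0$ otherwise. The features
\[
\phi_{p,j}(\xb)=s_p\one\{j_p=j\},\qquad p\in[P],\ j\in[J],
\]
are orthogonal in $L^2$ with squared norm $J^{-\alpha}$. So Assumption \ref{A1} and \eqref{decay} hold. Below, $\norm\cdot$ is the $L^2$ norm.

Fix $k$ disjoint blocks of $n$ features each. A target $f$ is a sum of $k$ terms $\pm\tau\phi$, one from each block, where
\[
0<\tau\le\tau_0=\frac1{2\min\{k,P\}\sqrt J}.
\]
Let $w_p$ be the vector of coefficients of $f$ on the features of $K_p$. Then $\sum_p\norm{w_p}_2\le1/2$. Hence $|f|\le1/2$, and taking $\nu_p$ proportional to $\norm{w_p}_2$ shows that $f\in\Fc$. Let $y\in\{-1,1\}$ have conditional mean $f(\xb)$. The excess risk of a predictor $h$ is then $\norm{h-f}^2$, and we may assume $h\in L^2$. Put $\Delta^2=\tau^2J^{-\alpha}$ and $\Delta_0^2=\tau_0^2J^{-\alpha}$. Since $J=1$ for $k\le P$ and $J\le2k/P$ for $k>P$,
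\begin{equation}\label{energy}
k\Delta_0^2\ge2^{-3-\alpha}\rho(k).
\end{equation}
We also use $\rho(2k)\ge2^{-\alpha}\rho(k)$.

\emph{Case $M\le M^\circ$.} Take $k=2M$, $\tau=\tau_0$ and any target. Let $h$ be a function of a set of features that omits $\phi_{p,j}$. On the event $j_p=j$, no feature in that set depends on $s_p$, so $h$ is orthogonal to $\phi_{p,j}$. The learner omits at least $M$ of the $k$ features of $f$. Bessel's inequality and \eqref{energy} give $\norm{h-f}^2\ge M\Delta_0^2\ge2^{-4-2\alpha}\rho(M)$.

\emph{Case $M>M^\circ$.} Take $k=M^\circ+1$, and choose $\tau$ so that $\Delta^2=\min\{\Delta_0^2,\,3\log(2n)/(8N)\}$. Draw the term of each block independently and uniformly from its $2n$ options. Fix a block and condition on the sum $f_0$ of the other terms. Let $\mathbb P_1,\ldots,\mathbb P_{2n}$ be the laws of the sample under the options, and let $\mathbb P_0$ be its law when the regression function is $f_0$. Since $|f_0|\le1/2$, the $\chi^2$-divergence for one observation is at most $4\Delta^2/3$. Thus
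\[
\E_0\big(d\mathbb P_i/d\mathbb P_0\big)^2\le\exp(4N\Delta^2/3)\le\sqrt{2n}.
\]
Project the learner's output $h$ on the span of the block, and guess the nearest option. Let $E_i$ be the event that the guess is $i$. Two applications of Cauchy--Schwarz bound the probability of a correct guess by
\[
\frac1{2n}\sum_i\mathbb P_i(E_i)\le\frac{(2n)^{1/4}}{2n}\sum_i\sqrt{\mathbb P_0(E_i)}\le(2n)^{-1/4}\le2^{-1/4}.
\]
Distinct options are at distance at least $\sqrt2\Delta$. After a wrong guess, the projection of $h-f$ on the block therefore has squared norm at least $\Delta^2/2$. Summing over the blocks, some target satisfies
\[
\E\norm{h-f}^2\ge\tfrac12(1-2^{-1/4})\,k\Delta^2 .
\]
Since $2n\ge\max\{2,P/k\}$, we have $3\log(2n)\ge\log(e+P/k)$. Since $k>M^\circ$, we have $k\log(e+P/k)>N\rho(k)$. Together with \eqref{energy} and $k\le2M^\circ$, these give $k\Delta^2\ge2^{-3-\alpha}\rho(k)\ge2^{-3-2\alpha}\rho(M^\circ)$. \qed

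\paragraph{Proof of Proposition \ref{separation}:}
Let $\xb=(j,s)$ be uniform on $[2M]\times\{-1,1\}$, and let $y\equiv\tau=1/(2\sqrt M)$. Put $\lambda=e^{-M}$ and fix an integer $J>M^2\tau^2/\lambda$. The features are $J$ copies of each of
\[
\phi_\pm=\frac{s\pm\tau}{2\sqrt J},
\]
together with the $2M$ cell features $\sqrt\lambda\,\one\{j=i\}$, $i\in[2M]$. Then $K(\xb,\xb)=(1+\tau^2)/2+\lambda\le1$. The coefficients $\pm J^{-1/2}$ on the copies of $\phi_\pm$ represent the constant $\tau$ and have norm $\sqrt2$. So $\inf_\Fc R=0$.

Suppose first that the empirical distribution is exactly uniform, and that one of the three rules has so far selected only cell features, fewer than $M$ of them. The residual $r$ (label minus prediction) depends only on $j$ and equals $\tau$ on unselected cells. It takes values in $[0,\tau]$, even under the norm constraint, because moving a coefficient into $[0,\tau/\sqrt\lambda]$ reduces both the loss and the norm. Hence
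\[
|\inn{r,\phi_\pm}_N|\le\frac{\tau^2}{2\sqrt J}<\frac{\tau\sqrt\lambda}{2M},
\]
and the right side is the correlation of an unselected cell feature. So the first rule selects a cell feature.

The norm of $\phi_\pm$ and its distance to the span of the cell features are both at least $1/(2\sqrt J)$. Its score under the second or third rule is therefore at most $\tau^2$. An unselected cell feature has score $\tau/\sqrt{2M}>\tau^2$, so these rules also select a cell feature.

These inequalities are strict, uniformly over the finitely many supports and the compact set of residuals just described. They persist when the empirical distribution is close enough to uniform, which has probability tending to one. After $M$ iterations the prediction is then zero on at least half of the cells, and the risk is at least $\tau^2/2=1/(8M)$.

For every sample, the Gram matrix divided by $N$ is the sum of two positive semi-definite matrices. One has rank at most two and trace at most one, and the other has trace $\lambda$. Thus $\Gamma(\lambda)\le2\log(1+e^M)+1\le5M$. Theorem \ref{main} with $\delta=e^{-M}$ gives the bound for RMFGA. \qed

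\end{document}
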